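# Markov Equilibria for Networked Renewable Resources with Local Nonlinear Growth and Fast Migration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A renewable resource migrates over a strongly connected network and is harvested at some of its nodes. De Feo, Fabbri, Faggian and Freni found a Markov perfect equilibrium when per-capita growth depends only on total biomass, growth is matched with a particular utility, and agents are identical. We allow growth to be an analytic function of the whole vector of stocks with a strictly concave network average, such as logistic growth with different parameters at each node. Utilities are isoelastic and need not be matched with growth. They must be close to one another and satisfy explicit positivity and nondegeneracy conditions. If migration is fast enough, the Hamilton–Jacobi–Bellman system has an exact analytic solution for all stocks below a prescribed bound. This solution is a Markov perfect equilibrium when every extraction site is fed directly by every other node. On any strongly connected network, a capped version is an exact Nash equilibrium from all initial stocks outside a thin boundary layer. For two families of growth laws with matched utilities, the discount rates may be far apart. We also solve the planner's problem under fast migration.

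*Keywords:* harvesting, metapopulations, differential games, fast migration. *JEL:* Q20, Q28, R11, C73.

## 1. Introduction

Fish, game and groundwater occupy several connected sites, and what one user removes is later missing somewhere else. Ecologists describe such systems as metapopulations (Hanski, 1999). Typically each patch has its own productivity and its own crowding, and dispersal ties the patches together. Sanchirico and Wilen (2005) study optimal harvesting in this setting. Strategic users appear in Kaffine and Costello (2011) and Costello et al. (2015).

In continuous time, Markov equilibria are known mainly when there is a single stock or when a closed form can be guessed. For a single stock, see Plourde and Yeung (1989), Dockner and Sorger (1996) and Gaudet and Lohoues (2007). Fabbri et al. (2024) treat networks with linear growth. The work closest to ours is De Feo et al. (2025, 2026), henceforth DFFF, whose results we number as in the 2025 version. Their Theorem 2 gives a Markov perfect equilibrium with nonlinear growth under four restrictions:

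- per-capita growth is the same at all nodes and depends only on total biomass;
- growth and utility form one of three matched pairs;
- the agents are identical;
- every extraction site receives a large enough flow from every other node.

The first restriction is the essential one. It makes payoffs depend on total biomass alone, so that the network drops out of the Hamilton–Jacobi–Bellman (HJB) system. Without it one faces a system of first-order partial differential equations in several variables. Such systems are in general not hyperbolic, and their Cauchy problem is ill posed (Bressan and Shen, 2004; Bressan, 2011). The perturbation theorem of Bressan and Nguyen (2018) is for one state variable, and the fast–slow analysis of Khalil and Kokotović (1979) is for linear-quadratic games. In a recent two-patch game with local growth, Boucekkine et al. (2026) leave existence aside.

Here we remove the first two restrictions and relax the other two, assuming that growth is analytic with a strictly concave network average and that migration is fast (Theorem 2). Agents may have different but nearby preferences, subject to the parameter conditions of Table 1. For two families of growth laws, their discount rates may be far apart. If every extraction site has some inflow from every other node, the equilibrium is Markov perfect. On other strongly connected networks it is an exact equilibrium from all stocks outside a thin layer. We do not know of an earlier existence theorem for Markov perfect equilibria covering the patch-by-patch logistic model.

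The proof solves the HJB system in a space of holomorphic functions. There, fast migration gains one derivative, which is exactly what the strategic interaction loses. Several ingredients are borrowed:

- averaging over fast migration is the aggregation method of ecology (Auger et al., 2008);
- the weighted norms come from Nagumo's proof of the Cauchy–Kovalevskaya theorem (Walter, 1985);
- the derivative gain is a maximal regularity estimate in the spirit of Da Prato and Grisvard (1979);
- the reduction of a symmetric one-stock game to a single-agent problem is known (see Rincón-Zapatero, 2024).

The result has limits. The threshold on migration speed is not explicit, and total biomass is bounded except in the Gompertz family. We do not prove uniqueness of the equilibrium. The power law (S2) of DFFF is not covered. Their other two cases are recovered, with their threshold, in Proposition 1.

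Section 2 sets out the model, Section 3 treats the planner and Section 4 the game. Section 5 concludes, and the proofs are in Appendix A.

## 2. The Model

*State and control variables.* The nodes are $1,\dots,n$, with $n\ge2$. A set $F$ of $f\ge1$ nodes hosts one agent each, and the others are reserves. Let $e_i$ be the canonical basis, $\mathbf e=\sum_ie_i$, and $\Delta$ the unit simplex. For a stock $x\ne0$ we write $m=\langle\mathbf e,x\rangle$ for the total mass and $y=x/m$ for the shares.

The resource moves from $i$ to $j$ at rate $\tau b_{ij}\ge0$, where $\tau>0$ is the speed of migration. Put $A_{ij}=b_{ji}$ for $i\neq j$ and $A_{ii}=-\sum_{j\ne i}b_{ij}$. The state equation is

$$X'=g(X)+\tau AX-c,\qquad X(0)=x,\qquad X\ge0,\quad c\ge0, \tag{1}$$

where $c$ is locally integrable and $c_i=0$ for $i\notin F$.

**Hypothesis (N1).** The network is strongly connected.

We always assume (N1) and (G) below. The next condition is used only where stated.

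**Hypothesis (N2).** $b_{ji}>0$ for all $i\in F$ and $j\ne i$.

**Hypothesis (G).** We have $g(0)=0$, and $g_i(x)\ge0$ whenever $x_i=0$. Moreover, one of the following holds.

- **(G1)** For some $M,\beta>0$, $g(my)=m\gamma(m^\beta,y)$ with $\gamma$ real analytic near $[0,M^\beta]\times\Delta$, and $\langle\mathbf e,g(x)\rangle\le0$ when $m=M$. We set $S=\{x\ge0:0<m\le M\}$.
- **(G2)** $g(my)=m\gamma(y)-\kappa(m\log m)y$, with $\kappa>0$ and $\gamma$ real analytic near $\Delta$. We set $S=\mathbb R^n_+\setminus\{0\}$.

Admissible trajectories starting in $S$ remain in $S\cup\{0\}$. Any analytic $g$ with $g(0)=0$ has the form in (G1), with $\beta=1$. Nonlinear flows and transit losses that do not scale with $\tau$ can be included in $g$.

Agent $i$ has payoff
$$J_i=\int_0^\infty e^{-\rho_it}u_i(c_i(t))\,dt,\qquad u_i(c)=\frac{c^{1-\sigma_i}}{1-\sigma_i},$$
with $\rho_i,\sigma_i>0$, and $u_i=\log$ if $\sigma_i=1$.

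### 2.1. Primitives of the system

By the Perron–Frobenius theorem there is a unique $\zeta\in\Delta$ with $A\zeta=0$, and $\zeta>0$. The flow $e^{tA}$ preserves $\Delta$ and attracts it exponentially to $\zeta$. The *averaged growth law* is
$$G(m)=\langle\mathbf e,g(m\zeta)\rangle,\qquad \varphi(m)=G(m)/m.$$
Under (G1) we put $\Gamma=G'(0)$.

**Example 1.** The following laws satisfy (G).

- Logistic: $g_i=x_i(\Gamma_i-\sum_jk_{ij}x_j)$, with $k_{ij}\ge0$ and $k_{ii}>0$. It satisfies (G1) for every large $M$, and $G=\Gamma m-km^2$ with $k>0$. Diagonal $(k_{ij})$ is the usual patch-by-patch model.
- Beverton–Holt: $g_i=x_i\big(\Gamma_i/(1+k_ix_i)-\delta_i\big)$, with positive parameters. It satisfies (G1) for every large $M$, and $G''<0$.
- Gompertz: $g_i=x_i(\Gamma_i-\kappa\log\sum_jk_{ij}x_j)$, with all $k_{ij}>0$. It satisfies (G2).

Our benchmark is the classical Ramsey policy for the averaged law.

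**Lemma 1.** *Assume (G1) and $G''<0$ on $(0,M]$. Let $\rho,\sigma>0$ satisfy $\Gamma\neq\rho$ and $\vartheta_0:=(\rho+(\sigma-1)\Gamma)/\sigma>0$. Then*
$$\sigma C'(G-C)=C(G'-\rho) \tag{2}$$
*has a positive analytic solution $C$ on $(0,M]$ with $C(m)/m\to\vartheta_0$ as $m\to0$.*

Throughout, $C$ is the solution constructed in the proof. Under (G2) with $\sigma=1$, we take $C(m)=(\rho+\kappa)m$, which also solves (2).

Total mass ignores the growth gained or lost while the shares settle to $\zeta$. We correct for this with the *effective stock*
$$\mu(x)=m\,e^{\Phi(x)/\tau},\qquad \Phi(x)=\frac1m\int_0^\infty\big(\langle\mathbf e,g(e^{tA}x)\rangle-G(m)\big)\,dt. \tag{3}$$

## 3. The Social Planner Problem

Let all agents have the same $\rho$ and $\sigma$, with utility $u$. The planner maximizes $\sum_{i\in F}J_i$ subject to (1). The HJB equation is
$$\rho V=\sum_{i\in F}u(\psi^*_i)+\langle\nabla V,\,g+\tau Ax-\psi^*\rangle,\qquad u'(\psi_i^*)=\partial_iV\quad(i\in F). \tag{4}$$
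For a constant $K$, define
$$S_\tau=\{x\in S:\ x_i\ge Km/\tau\ \text{ for all } i\in F\}. \tag{5}$$

**Theorem 1 (Existence and uniqueness of the optimal strategy).** *Assume the hypotheses of Lemma 1, or (G2) with $\sigma=1$. There are $\tau_0,K>0$ such that the following hold for every $\tau\ge\tau_0$.*

1. *Equation (4) has a real analytic solution on $S$. Its feedback is Lipschitz and satisfies $|\psi_i^*(x)-C(m)/f|\le Km/\tau$.*
2. *For every $x\in S_\tau$, this feedback generates the unique optimal control, and $V(x)$ is the value. Under (N2) this holds for every $x\in S$.*

The proof is in Appendices A.3 and A.4.

## 4. Strategic interaction

We use the strategy sets of DFFF. The set $\mathbb A_i$ consists of the Lipschitz maps $\psi_i:S\cup\{0\}\to\mathbb R_+$ such that $\psi_i(x)\le\tau(Ax)_i$ whenever $x_i=0$. A profile in $\mathbb A=\prod_{i\in F}\mathbb A_i$ generates a unique trajectory from each $x\in S$, and this trajectory stays in $S$.

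**Definition 1.** A profile $\psi\in\mathbb A$ is an *equilibrium at $x$* if, for each $i\in F$, the path $\psi_i(X(t))$ maximizes $J_i$ among all controls $c_i$ admissible in (1) when the other agents use $\psi_{-i}$. It is a *Markov perfect equilibrium* (MPE) if it is an equilibrium at every $x\in S$.

In particular, all deviations within $\mathbb A_i$ are allowed. The HJB system is
$$\rho_iV_i=u_i(\psi_i)+\langle\nabla V_i,\,g+\tau Ax-\psi\rangle,\qquad u_i'(\psi_i)=\partial_iV_i\qquad(i\in F). \tag{6}$$

### 4.1. Existence of Markovian equilibria

Table 1 lists three frameworks. Each specifies reference preferences $(\bar\rho_i,\sigma)$, with $\bar\rho_i>0$, and a one-stock policy $\hat c_i$.

**Table 1**

| | growth | reference preferences | $\hat c_i(m)$ |
|---|---|---|---|
| (R1) | (G1), $G''<0$ on $(0,M]$ | $\bar\rho_i=\rho$, $\ \sigma>1-\frac1f$, $\ \rho+(\sigma-1)\Gamma>0$, $\ \Gamma\notin\{\rho,(1+f\sigma)\rho\}$ | $\dfrac{\sigma\,C(m)}{1+f(\sigma-1)}$ |
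| (R2) | (G1), $G=\Gamma m-km^\sigma$, $k>0$ | $\sigma>1$, any $\bar\rho_i$ with $\theta_i:=\bar\rho_i+(\sigma-1)v_0>0$ and $\det(v_0I+Q)\ne0$ | $\theta_im$ |
| (R3) | (G2) | $\sigma=1$, any $\bar\rho_i$; $\ \theta_i:=\bar\rho_i+\kappa$ | $\theta_im$ |

In (R2), $v_0=(\Gamma-\sum_j\bar\rho_j)/(1+f(\sigma-1))$, and $Q$ is the $f\times f$ matrix with $Q_{ii}=0$ and $Q_{ij}=\theta_j/\sigma$ for $j\ne i$. The determinant condition excludes at most $f$ values of $\Gamma$.

The actual preferences may differ from the reference ones. We set
$$\varepsilon=\max_{i\in F}\big(|\rho_i-\bar\rho_i|+|\sigma_i-\sigma|\big),$$
and in (R3) we require $\varepsilon=0$.

**Theorem 2 (Existence of Markovian equilibria).** *In each framework of Table 1 there are $\tau_0,\varepsilon_0,K>0$ such that the following hold whenever $\tau\ge\tau_0$ and $\varepsilon\le\varepsilon_0$.*

1. *System (6) has a real analytic solution $(V_i,\psi_i)_{i\in F}$ on $S$. Each $\psi_i$ is Lipschitz, and*
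$$|\psi_i(x)-\hat c_i(m)|\le K(\varepsilon+1/\tau)\,m .$$
2. *Under (N2), $\psi$ belongs to $\mathbb A$ and is an MPE with payoffs $V_i$.*
3. *On any strongly connected network, the capped profile $\tilde\psi_i=\min\{\psi_i,\tau x_i\}$ belongs to $\mathbb A$. It is an equilibrium at every $x\in S_\tau$, with payoffs $V_i(x)$, and no cap binds along the equilibrium path.*

The proof occupies Appendices A.2–A.4. Part 3 allows deviations that empty a rival's node and so force that rival to extract less.

When growth is aggregate, no correction to $\hat c_i$ is needed and the threshold is explicit.

**Proposition 1.** *In any framework of Table 1, let $g(x)=\varphi(m)x$ and $\varepsilon=0$. The determinant condition in (R2) may be dropped. For any $\tau>0$, the profile $(\hat c_i(m))_{i\in F}$ is an MPE if and only if*
$$\sup_m\hat c_i(m)/m\le\tau\min_{j\ne i}b_{ji}\qquad\text{for all } i\in F.$$

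With equal discount rates, (R2) and (R3) give the coefficients $\frac{\rho+(\sigma-1)\Gamma}{1+f(\sigma-1)}$ and $\rho+\kappa$. These are the cases (S1) and (S3) of DFFF's Theorem 2. In (S1) the policy does not depend on $M$, so it is an equilibrium on the whole orthant.

If (N2) fails, no other Lipschitz choice of caps makes the profile perfect.

**Proposition 2.** *In the setting of Theorem 2, suppose that (N2) fails and $\tau$ is large enough. Let $\chi\in\mathbb A$ satisfy $\chi\le\psi$ on $S$, and $\chi=\psi$ wherever $\tilde\psi=\psi$. Then $\chi$ is not an MPE.*

**Remark 1.** In (R1) or (R3) with identical agents, Theorems 1 and 2 give
$$\frac{\sum_i\psi_i}{\sum_i\psi_i^*}=\frac{f\sigma}{1+f(\sigma-1)}+O(1/\tau)$$
uniformly on $S$. For $f>1$ the limit exceeds one, so the tragedy of the commons persists under local growth.

## 5. Conclusions

Under fast migration, the existence of Markov equilibria does not depend on total biomass being a sufficient statistic. For analytic growth and the preferences of Table 1, the equilibrium of the averaged one-stock game deforms into an exact solution of the network HJB system. Under (N2) this solution is Markov perfect. Otherwise it yields an equilibrium outside a layer of relative width $O(1/\tau)$. Slow migration, and perfect equilibria when (N2) fails, remain open.

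## References

Auger, P., Bravo de la Parra, R., Poggiale, J.-C., Sánchez, E. and Sanz, L. (2008). Aggregation methods in dynamical systems and applications in population and community dynamics. *Physics of Life Reviews* 5, 79–105.

Boucekkine, R., Ruan, W. and Sahlin, U. (2026). Multilateral governance of invasive alien species management: An ecological-economic model with Allee effect. arXiv:2610.14916.

Bressan, A. (2011). Noncooperative differential games. *Milan J. Math.* 79, 357–427.

Bressan, A. and Nguyen, K. T. (2018). Stability of feedback solutions for infinite horizon noncooperative differential games. *Dyn. Games Appl.* 8, 42–78.

Bressan, A. and Shen, W. (2004). Semi-cooperative strategies for differential games. *Int. J. Game Theory* 32, 561–593.

Costello, C., Quérou, N. and Tomini, A. (2015). Partial enclosure of the commons. *J. Public Econ.* 121, 69–78.

Da Prato, G. and Grisvard, P. (1979). Équations d'évolution abstraites non linéaires de type parabolique. *Ann. Mat. Pura Appl.* 120, 329–396.

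De Feo, F., Fabbri, G., Faggian, S. and Freni, G. (2025). Centralized and competitive extraction for distributed renewable resources with nonlinear reproduction. arXiv:2510.25398.

De Feo, F., Fabbri, G., Faggian, S. and Freni, G. (2026). Centralized and competitive extraction of distributed renewable resources on networks with nonlinear aggregate growth. *J. Econ. Dyn. Control*.

Dockner, E. J. and Sorger, G. (1996). Existence and properties of equilibria for a dynamic game on productive assets. *J. Econ. Theory* 71, 209–227.

Fabbri, G., Faggian, S. and Freni, G. (2024). On competition for spatially distributed resources in networks. *Theoretical Economics* 19, 743–781.

Gaudet, G. and Lohoues, H. (2007). On limits to the use of linear Markov strategies in common property natural resource games. *Environ. Model. Assess.* 13, 567–574.

Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

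Hanski, I. (1999). *Metapopulation Ecology*. Oxford University Press.

Kaffine, D. T. and Costello, C. (2011). Unitization of spatially connected renewable resources. *B.E. J. Econ. Anal. Policy* 11(1).

Khalil, H. K. and Kokotović, P. V. (1979). Feedback and well-posedness of singularly perturbed Nash games. *IEEE Trans. Automat. Control* 24, 699–708.

Plourde, C. and Yeung, D. (1989). Harvesting of a transboundary replenishable fish stock: A noncooperative game solution. *Marine Resource Econ.* 6, 57–70.

Rincón-Zapatero, J. P. (2024). What does a dynamic oligopoly maximize? The continuous time Markov case. arXiv:2407.20810.

Sanchirico, J. N. and Wilen, J. E. (2005). Optimal spatial management of renewable resources: matching policy scope to ecosystem scale. *J. Environ. Econ. Manage.* 50, 23–46.

Walter, W. (1985). An elementary proof of the Cauchy–Kowalevsky theorem. *Amer. Math. Monthly* 92, 115–126.

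## Appendix A. Technical Proofs

Constants $K$ may change from line to line. Unless stated otherwise, they do not depend on $\tau$ or $\varepsilon$. Per-capita quantities such as $\varphi$ are regarded as functions of the logarithm $\ell$ of the stock. All holomorphic functions below are real at real points.

### A.1. Proofs for Section 2

Let
$$\Omega_\delta=\{\ell\in\mathbb C:\operatorname{dist}(\ell,(-\infty,\log M])<\delta\}.$$
Call a function *tame* if it is bounded and holomorphic on some $\Omega_\delta$ and has a uniform limit as $\operatorname{Re}\ell\to-\infty$. Under (G1), $\varphi$ is tame.

A tame function $a$ is a *regular speed* if $a(-\infty)\ne0$, $a(\log M)<0$, and $a'<0$ at every zero in $(-\infty,\log M]$. It then has at most one such zero, denoted $\ell_*$.

We prove Lemma 1 together with the following complement.

**Lemma 2.** *The function $\vartheta(\ell)=e^{-\ell}C(e^\ell)$ is tame, and $\varphi-\vartheta$ is a regular speed. In (R1), $\varphi-k_f\vartheta$ is also a regular speed, where $k_f=\frac{1+f\sigma}{1+f(\sigma-1)}>1$.*

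*Proof of Lemmas 1 and 2.* In terms of $\vartheta$, equation (2) reads
$$\vartheta'=\vartheta\,\frac{\vartheta-\bar\vartheta}{\varphi-\vartheta},\qquad \bar\vartheta=\varphi-\frac{G'-\rho}{\sigma}. \tag{7}$$
In the variables $(e^{\beta\ell},\vartheta)$ this is an autonomous system. It is analytic near its rest point $(0,\vartheta_0)$, because $\Gamma-\vartheta_0=(\Gamma-\rho)/\sigma\neq0$.

*The case $\Gamma>\rho$.* Since $G(M)\le0$, there is a unique $m_*\in(0,M)$ with $G'(m_*)=\rho$, and $G>0$ on $(0,m_*]$. The system
$$\dot m=G-C,\qquad \dot C=C(G'-\rho)/\sigma$$
has a saddle at $(m_*,G(m_*))$, since its Jacobian determinant there is $GG''/\sigma<0$. Its stable manifold is locally the graph of an analytic solution of (2), with $(G-C)'(m_*)<0$.

Continue this solution in both directions by $C'=C(G'-\rho)/(\sigma(G-C))>0$. It cannot meet the solution $C=0$. It cannot blow up, because $C'$ is bounded for large $C$. It cannot return to $C=G$, because $C'\to+\infty$ there, which drives $G-C$ away from zero in the direction of continuation. So $C$ exists on $(0,M]$, and $G-C$ has the sign of $m_*-m$.

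For $m<m_*$ we have $0<\varphi-\vartheta<\Gamma$. By (7), as $\ell$ decreases, $\log\vartheta$ moves towards $\log\bar\vartheta$ at speed at least $|\vartheta-\bar\vartheta|/\Gamma$. Since $\bar\vartheta\to\vartheta_0>0$, we get $\vartheta\to\vartheta_0$.

*The case $\Gamma<\rho$.* The rest point has eigenvalues $\beta>0$ and $\vartheta_0/(\Gamma-\vartheta_0)<0$. Its unstable manifold gives a solution with $\vartheta\to\vartheta_0>\max\{\Gamma,0\}$ as $\ell\to-\infty$. As before, this solution continues up to $M$ with $C>\max\{G,0\}$.

*Tameness.* Near the rest point, the complex flow is defined and continuous for times of modulus at most one. Hence $\vartheta$ extends to $|\operatorname{Im}\ell|<1$ for very negative $\operatorname{Re}\ell$, with uniform limit $\vartheta_0$. It is analytic on the remaining compact interval, so it is tame. The facts above also show that $\varphi-\vartheta$ is a regular speed.

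*The second speed.* Its limit at $-\infty$ is
$$\Gamma-k_f\vartheta_0=\frac{\Gamma-(1+f\sigma)\rho}{\sigma(1+f(\sigma-1))}\ne0 .$$
Let $E=G-k_fC$, so that $E(M)<0$. Near any zero of $E$, equation (2) gives a smooth equation $E'=\Xi(m,E)$ with
$$\Xi(m,0)=\frac{(1+f\sigma)\rho-G'(m)}{f\sigma}.$$
At the largest zero $m_1$, if there is one, $E'(m_1)\le0$. Equality would give $E''(m_1)=-G''(m_1)/(f\sigma)>0$, so $E$ would be positive just to the right of $m_1$, which is impossible. Thus $\Xi(m_1,0)<0$. Since $\Xi(\cdot,0)$ is increasing, $E'<0$ at every zero. ∎

### A.2. The linearized equations

Let $\mathcal E=\{z\in\mathbb C^n:\sum_iz_i=0\}$. The eigenvalues of $A$ on $\mathcal E$ have negative real parts. So there are $\omega>0$ and a conjugation-invariant norm on $\mathcal E$, dominating the maximum norm, such that $|e^{tA}z|\le e^{-\omega t}|z|$ for $t\ge0$. For $r>0$ put
$$\mathcal D_r=\Delta+\{z\in\mathcal E:|z|<r\},\qquad \varrho(y)=r-\operatorname{dist}(y,\Delta).$$
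The set $\mathcal D_r$ is convex and is preserved by $e^{tA}$.

Let $\mathcal X$ be the Banach algebra of holomorphic functions on $\Omega_\delta\times\mathcal D_r$ with finite norm
$$\|H\|=\sup|H|+\sup\varrho^{1/2}|D_yH| .$$
Let $\mathcal Y$ be the Banach space of holomorphic functions with finite norm
$$\|w\|_\tau=\|w\|+\|\partial_\ell w\|+\tau\|D_yw\|,$$
where $D_yw$ is taken componentwise in a fixed basis.

**Lemma 3.** *Fix $r>0$. Let $a$ be a regular speed. Let $b$ be tame, with $b(-\infty)>0$, and $b(\ell_*)>0$ if $\ell_*$ exists. For every small $\delta$ there is $K$ such that, for all $\tau\ge1$, the equation*
$$bw-a\,\partial_\ell w-\tau D_yw[Ay]=H$$
*has a linear solution operator $\mathcal X\to\mathcal Y$ with $\|w\|_\tau\le K\|H\|$. Moreover:*

- *independence of $y$, and vanishing at $y=\zeta$, pass from $H$ to $w$;*
- *if $a$ and $b$ are constant, so does independence of $\ell$;*
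- *if $b$ is constant, then $\delta$ does not depend on $b$, and $\sup|w|\le2\sup|H|/b$.*

*Proof.* Fix $\alpha\in(0,\frac12]$ such that $\alpha\sup_{\mathcal D_r}|Ay|\le\omega r/2$ and $\alpha|Az|\le\omega|z|/2$ on $\mathcal E$. Put $a_1=-a$ if $a$ has no zero, and $a_1=a/(\ell_*-\ell)$ otherwise. This function is positive on $(-\infty,\log M]$.

For small $\delta$ we have $|\arg a_1|<\alpha$ on $\Omega_\delta$. This follows from continuity on bounded sets and, far to the left, from $a(-\infty)\ne0$. For the same reasons, $|a|$ is bounded below outside any neighbourhood of $\ell_*$.

The flow of $a/a_1$ is $\ell_p=\ell-p$ in the first case and $\ell_p=\ell_*+e^{-p}(\ell-\ell_*)$ in the second. It preserves $\Omega_\delta$ for $p\ge0$. With the complex time $T_p=\int_0^pdp'/a_1(\ell_{p'})$, define
$$w(\ell,y)=\int_0^\infty\exp\Big(-\int_0^pb(\ell_{p'})\,dT_{p'}\Big)\,H\big(\ell_p,\,e^{\tau T_pA}y\big)\,dT_p . \tag{8}$$

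To estimate (8), parametrize the curve $p\mapsto T_p$ by arc length $t\in[0,\infty)$. Then $\xi=dT/dt$ satisfies $|\xi-1|\le\alpha$. The path $y(t)=e^{\tau TA}y$ solves $y'=\tau Ay+\tau(\xi-1)Ay$. Since $e^{tA}$ preserves $\Delta$ and contracts differences, the distance from $y(t)$ to $\Delta$ has upper derivative at most $-\omega\tau(\operatorname{dist}-r/2)$. Therefore
$$\varrho(y(t))\ge e^{-\omega\tau t}\varrho(y)+(1-e^{-\omega\tau t})\frac r2\ge\frac{\varrho(y)+\min\{\tau t,1\}}K . \tag{9}$$
In particular the path stays in $\mathcal D_r$. Similarly, $|e^{\tau TA}z|\le e^{-\omega\tau t/2}|z|$ on $\mathcal E$.

Near $\ell_*$ and far to the left, $\operatorname{Re}(b\xi)\ge1/K$. The point $\ell_p$ moves along a straight line at speed $|a|$ in the parameter $t$, so it spends a bounded time elsewhere. Thus the exponential factor in (8) has modulus at most $Ke^{-t/K}$. If $b$ is constant, it has modulus at most $e^{-bt/2}$.

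It follows that (8) converges locally uniformly, that $w$ is holomorphic, and that $\sup|w|\le K\|H\|$. Differentiating along the flow at $p=0$ shows that $w$ solves the equation. The three listed properties follow from (8).

Cauchy's inequality on balls of radius $\varrho/2$ gives $|D_y^2H|\le K\|H\|\varrho^{-3/2}$. By (9), for $j=1,2$,
$$|D_y^jw|\le K\|H\|\int_0^\infty e^{-\omega\tau t/2}\big(\varrho(y)+\min\{\tau t,1\}\big)^{\frac12-j}dt .$$
The integral is at most $K/\tau$ for $j=1$, and at most $K\varrho(y)^{-1/2}/\tau$ for $j=2$. Hence $\|w\|+\tau\|D_yw\|\le K\|H\|$. The equation then gives $\|a\,\partial_\ell w\|\le K\|H\|$.

Finally, every holomorphic $Z$ satisfies
$$\|Z\|\le K\|aZ\| . \tag{10}$$
Outside a small disc around $\ell_*$ this holds because $|a|$ is bounded below. Inside the disc it follows from the maximum principle in $\ell$, applied to $Z$ and $D_yZ$ for each fixed $y$. Taking $Z=\partial_\ell w$ completes the proof. ∎

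In all three frameworks, write
$$\hat c_i=m\theta_i,\qquad v=\varphi-\sum_{j\in F}\theta_j,\qquad \eta_i=m\hat c_i'/\hat c_i .$$
Under (G1) these functions $\theta_i,v,\eta_i$ are tame, and $\eta_i(-\infty)=1$. Substitution, using (2) in (R1), gives the Euler equations
$$\sigma\eta_iv+\sum_{j\ne i}\hat c_j'=G'-\bar\rho_i . \tag{11}$$
Define $Q$ from the $\theta_j$ as in Table 1, and let $\mathcal A=vI+Q$ and $P=\operatorname{diag}(\bar\rho_i)$. The linearization of the game will be
$$\mathcal L_\tau w=Pw-\mathcal A\Lambda w-\tau D_yw[Ay],\qquad(\Lambda w)_i=\partial_\ell w_i+(1-\sigma\eta_i)w_i .$$
In (R3) we restrict $\mathcal X$ and $\mathcal Y$ to functions independent of $\ell$. There $\Lambda w=0$.

**Lemma 4.** *Fix $r>0$. For every small $\delta$, the operator $\mathcal L_\tau$ has a linear right inverse $\mathcal X^f\to\mathcal Y^f$ whose norm is bounded uniformly for large $\tau$.*

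*Proof.* In (R3), apply Lemma 3 with $a=-1$ and $b=\bar\rho_i$.

In (R1), $\mathcal A$ acts as $\varphi-\vartheta$ on the vector $(1,\dots,1)$ and as $\varphi-k_f\vartheta$ on its orthogonal complement. So $\mathcal L_\tau$ splits into scalar operators. By Lemma 2 their speeds $a$ are regular. Their zero-order coefficient is $b=\rho-a(1-\sigma\eta)$. We have $b(\ell_*)=\rho$, and
$$b(-\infty)=\rho+(\sigma-1)a(-\infty),$$
which equals $\vartheta_0$ for the first speed and $\vartheta_0/(1+f(\sigma-1))$ for the second. Both are positive, so Lemma 3 applies.

In (R2), put $\nu=\sigma-1$ and $\mathcal A_0=v_0I+Q$. Then $\mathcal A=\mathcal A_0-ke^{\nu\ell}I$ and $\Lambda=\partial_\ell-\nu$. The constant matrix $Q$ is self-adjoint for $(z,\tilde z)=\sum_i\theta_iz_i\tilde z_i$. Its eigenvalues are below $\sum_j\theta_j$, by the row-sum bound. Since $\varphi(M)\le0$, the matrix $\mathcal A(\log M)$ is negative definite. As $\det\mathcal A_0\ne0$, all eigenvalues of $\mathcal A$ are regular speeds, with constant eigenvectors.

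Split a datum $H$ into $H(\cdot,\zeta)$ and a part vanishing at $y=\zeta$.

*Data vanishing at $\zeta$.* Lemma 3 gives a right inverse of $w\mapsto w-\mathcal A\partial_\ell w-\tau D_yw[Ay]$. The solution vanishes at $\zeta$, so
$$\|w\|\le K\|D_yw\|\le K\|H\|/\tau .$$
The operator $\mathcal L_\tau$ differs from this one by a bounded zero-order term, which preserves vanishing at $\zeta$. A Neumann series gives the right inverse for large $\tau$.

*Data independent of $y$.* For $\lambda\ge0$ consider
$$L_\lambda z=(P+\lambda)z-\mathcal A(z'-\nu z),$$
acting from holomorphic $z$ with $z,z'$ bounded on $\Omega_\delta$ into bounded holomorphic functions. We must invert $L_0$. By Lemma 3 with $b=\lambda$ and a Neumann series, $L_{\lambda_1}$ is onto for some large $\lambda_1$. By the method of continuity (Gilbarg and Trudinger, 2001, Theorem 5.2), it suffices to prove
$$\sup|z|+\sup|z'|\le K\sup|L_\lambda z|\qquad\text{for }0\le\lambda\le\lambda_1 .$$

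By (10), $\sup|z'|\le K(\sup|z|+\sup|L_\lambda z|)$. So if the estimate fails, there are uniformly Lipschitz $z_j$ with $\sup|z_j|=1$ and $L_{\lambda_j}z_j\to0$. Choose points where $|z_j|\ge\frac12$. If they remain bounded, a subsequence converges to a nonzero solution of $L_\lambda z=0$. Otherwise, real translates converge to a nonzero bounded solution, on a full strip, of
$$\mathcal A_0z'=Rz,\qquad R=P+\lambda+\nu\mathcal A_0 .$$
We exclude both possibilities by working on the real axis. The matrix $R$ is positive definite, because
$$(Rz,z)=\lambda(z,z)+\frac1\sigma\sum_i\theta_i^2z_i^2+\frac\nu\sigma\Big(\sum_i\theta_iz_i\Big)^2 .$$

In the second case, $I=(\mathcal A_0z,z)$ satisfies $I'=2(Rz,z)\ge|I|/K$ on $\mathbb R$. Since $I$ is bounded, $I\equiv0$, and hence $z=0$.

In the first case, put $Z=z'-\nu z$. Differentiating $\mathcal AZ=(P+\lambda)z$ gives $\mathcal AZ'=RZ$. Then $I=(\mathcal AZ,Z)$ satisfies
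$$I'=2(RZ,Z)-\nu ke^{\nu\ell}(Z,Z),\qquad I'-\nu I=\big((R+P+\lambda)Z,Z\big)\ge0 .$$
Since $I(\log M)\le0$, the second relation gives $I\le0$ on the half-line. Far to the left, the first relation gives $I'\ge(Z,Z)/K$, and so $I'\ge|I|/K$. Boundedness forces $I=0$ and $Z=0$ there. Thus $z=0$ there, and everywhere by analyticity. ∎

### A.3. Proof of part 1 of Theorems 1 and 2

*Step 1: coordinates.* Let $s=\log m$, and set
$$h(s,y)=\frac{\langle\mathbf e,g\rangle}m-\varphi(s),\qquad R_0(s,y)=\frac{g-\langle\mathbf e,g\rangle y}m .$$
For small $\delta_0$ and $r$, these are bounded and holomorphic on $\Omega_{2\delta_0}\times\mathcal D_{2r}$. Under (G2) they do not depend on $s$. Since $h(s,\zeta)=0$, the function $\Phi=\int_0^\infty h(s,e^{tA}y)\,dt$ of (3) is bounded and holomorphic on the same set. It satisfies
$$D_y\Phi[Ay]=-h .$$

We use the coordinates $(\ell,y)$, where $\ell=\log\mu=s+\Phi(s,y)/\tau$. For large $\tau$, the contraction principle inverts this relation. The inverse $s(\ell,y)$ is holomorphic on $\Omega_{\delta_0}\times\mathcal D_{3r/2}$, with $|s-\ell|\le K/\tau$.

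Along $g+\tau Ax$ we have $\dot s=\varphi(s)+h$ and $\dot y=\tau Ay+R_0$. In $\dot\ell$, the term $h$ cancels against $D_y\Phi[Ay]$. In the new coordinates, the vector fields are therefore
$$g+\tau Ax=\big(\varphi(\ell)+r_0/\tau,\ \tau Ay+R_0\big),\qquad \mu e_j=\big(1+r_j/\tau,\ R_j\big)\quad(j\in F), \tag{12}$$
where
$$r_0=\tau\big(\varphi(s)-\varphi(\ell)\big)+(\varphi(s)+h)\,\partial_s\Phi+D_y\Phi[R_0],$$
$$R_j=e^{\Phi/\tau}(e_j-y),\qquad r_j=\tau(e^{\Phi/\tau}-1)+e^{\Phi/\tau}\big(\partial_s\Phi+D_y\Phi[e_j-y]\big).$$

Fix $\delta\le\delta_0$ as in Lemma 4. By Cauchy's inequalities, all $r_j$ and $R_j$ are bounded in $\mathcal X$, uniformly for large $\tau$. Under (G2) they do not depend on $\ell$, since $\partial_s\Phi=0$ and $\tau(\varphi(s)-\varphi(\ell))=\kappa\Phi$. Under (G1), we take $\tau$ so large that $S$ is mapped into $\Omega_{\delta/2}\times\Delta$.

*Step 2: the equation for the correction.* Define
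$$W_i(m)=\rho_i^{-1}\big(u_i(\hat c_i)+mv\,u_i'(\hat c_i)\big).$$
Differentiating and using (11), we get
$$W_i'=u_i'(\hat c_i)(1+\epsilon_i),\qquad\epsilon_i=\frac{\bar\rho_i-\rho_i+(\sigma-\sigma_i)\eta_iv}{\rho_i},\qquad\|\epsilon_i\|\le K\varepsilon .$$
We look for
$$V_i=W_i(\mu)+\mu p_i\,w_i(\ell,y),\qquad p_i=u_i'(\hat c_i(\mu)).$$
For $i\in F$ and $j\in F\cup\{0\}$, put
$$\pi_i=\epsilon_i+\partial_\ell w_i+(1-\sigma_i\eta_i)w_i,\qquad q_{ij}=\tau^{-1}r_j(1+\pi_i)+D_yw_i[R_j].$$
Then $\partial_\ell V_i=\mu p_i(1+\pi_i)$. By (12), for $j\in F$,
$$\frac{\partial V_i}{\partial x_j}=p_i(1+\pi_i+q_{ij}),\qquad\langle\nabla V_i,g+\tau Ax\rangle=\mu p_i\big(\varphi(1+\pi_i)+q_{i0}+\tau D_yw_i[Ay]\big).$$
The first-order condition in (6) becomes
$$\psi_i=\hat c_i(\mu)(1+d_i),\qquad d_i=(1+\pi_i+q_{ii})^{-1/\sigma_i}-1 .$$
Moreover $u_i(\psi_i)-u_i(\hat c_i)=\mu p_i\theta_iU_i(d_i)$, where $U_i(d)=\int_0^d(1+t)^{-\sigma_i}dt$. Dividing (6) by $\mu p_i$, we obtain the equivalent system
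$$\rho_iw_i-\tau D_yw_i[Ay]=v\pi_i+\theta_iU_i(d_i)-(1+\pi_i)\sum_{j\in F}\theta_jd_j+q_{i0}-\sum_{j\in F}\theta_jq_{ij}(1+d_j). \tag{13}$$
In (R3) we have $\pi_i=0$, so (13) involves only functions of $y$.

*Step 3: fixed point.* Let $\epsilon=\varepsilon+1/\tau$. The maps $w\mapsto\pi-\Lambda w$ and $w\mapsto q_{ij}$ are affine from $\mathcal Y^f$ into $\mathcal X^f$ and $\mathcal X$ respectively. Their constant terms and linear parts have norm at most $K\epsilon$. Also,
$$d_i=-(\pi_i+q_{ii})/\sigma_i+\cdots,\qquad U_i(d)=d+\cdots,$$
where the dots are power series starting at degree two, convergent near zero in the algebra $\mathcal X$.

The linear part of the right side of (13) is thus $(\mathcal A\Lambda w)_i$, up to terms of size $\epsilon$. So (13) reads $\mathcal L_\tau w=\mathcal N(w)$. On any sufficiently small ball $\{\|w\|_\tau\le B\}$,
$$\|\mathcal N(0)\|\le K\epsilon,\qquad\|\mathcal N(w)-\mathcal N(\tilde w)\|\le K(\epsilon+B)\|w-\tilde w\|_\tau .$$
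Let $\mathcal T$ be the right inverse from Lemma 4. For small $\epsilon$, the map $\mathcal T\mathcal N$ is a contraction of a ball of radius $B=K'\epsilon$, with $K'$ fixed. Its fixed point solves (13).

Since $\|d_i\|\le K\epsilon$ and $|\log(\mu/m)|\le K/\tau$, we get $|\psi_i-\hat c_i(m)|\le K\epsilon m$. By Cauchy's inequalities, $\psi_i/m$ has bounded first derivatives in $(s,y)$ on $S$. So $\nabla\psi_i$ is bounded on the convex set $S$. This proves part 1 of Theorem 2.

*Step 4: the planner.* Take
$$\hat c=C/f,\qquad\theta=\vartheta/f,\qquad v=\varphi-\vartheta,\qquad W=\rho^{-1}\big(fu(\hat c)+mv\,u'(\hat c)\big).$$
By (2), $W'=u'(\hat c)$. The same substitution, now with a single unknown $w$, turns (4) into
$$\rho w-\tau D_yw[Ay]=v\pi+\theta\sum_{j\in F}\big(U(d_j)-(1+\pi)d_j\big)+q_0-\theta\sum_{j\in F}q_j(1+d_j),$$
where $d_j=(1+\pi+q_j)^{-1/\sigma}-1$. The first sum has no linear part. So the linearization is the scalar operator with speed $\varphi-\vartheta$ treated in Lemma 4, or the operator of (R3) under (G2). Step 3 applies unchanged, which proves part 1 of Theorem 1.

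*Step 5: bounds.* By construction, for $i,j\in F$,
$$m/K_0\le\psi_i\le K_0m,\qquad|\partial_jV_i|\le Km^{-\sigma_i}. \tag{14}$$
Also $|V_i|\le Km^{1-\sigma_i}$ if $\sigma_i\ne1$, and $|V_i|\le K(1+|\log m|)$ if $\sigma_i=1$. In these last two bounds $K$ may depend on $\sigma_i$.

Finally, $V_i$ is bounded above on bounded subsets of $S$. For $\sigma_i<1$ this is clear. For $\sigma_i=1$, $V_i$ is a positive multiple of $\log m$ plus a bounded function. For $\sigma_i>1$, equation (11) gives $\theta_i=\bar\rho_i+(\sigma-1)v$ at $\ell=-\infty$. Hence, as $m\to0$,
$$\frac{V_i}{\mu p_i}-w_i\longrightarrow-\frac{\bar\rho_i+(\sigma-\sigma_i)v(-\infty)}{\rho_i(\sigma_i-1)} .$$
For small $\varepsilon$ this limit is negative and bounded away from zero, while $w_i$ is small. So $V_i<0$ near the origin. The planner's $V$ has the same properties, with limit $-1/(\sigma-1)$. ∎

### A.4. Verification

Let $V$ be one of the functions just constructed, and let $(\rho,\sigma)$ now denote the actual preferences to which it belongs. Consider an admissible trajectory from $x\in S$. Let $\mathfrak u(t)$ be the corresponding flow of utility and $J$ its discounted integral. The Jensen argument below is adapted from DFFF.

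**Lemma 5.** *Suppose that*
$$V(x)\ge\int_0^Te^{-\rho t}\mathfrak u(t)\,dt+e^{-\rho T}V(X(T)) \tag{15}$$
*whenever $X\ne0$ on $[0,T]$. Then $J\le V(x)$. If $X$ never vanishes and (15) is always an equality, then $J=V(x)$.*

*Proof.* The mass is bounded along the trajectory. For each $i\in F$ it satisfies $m'\le Km-c_i$ under (G1), and $m'\le m(K-\kappa\log m)-c_i$ under (G2). So zero is absorbing, and
$$\int_T^{T+1}c_i\,dt\le Km(T)^p .$$
Here $p=1$ under (G1). Under (G2) we may take $p=e^{-\kappa}/2$, because $m(t)\le Km(T)^{e^{-\kappa}}$ on $[T,T+1]$ and $m'\le K\sqrt m-c_i$. In particular $J$ is well defined in $[-\infty,\infty)$. For the inequality we may assume $J>-\infty$.

If $\sigma<1$, then $V$ is bounded along the trajectory and tends to zero at the origin. After extinction the utility is zero. Letting $T$ tend to the extinction time, or to infinity, gives $J\le V(x)$.

If $\sigma\ge1$, extinction would give $J=-\infty$, so it does not occur. The payoff integral converges absolutely, and Jensen's inequality gives
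$$u\big(Km(T)^p\big)\ge\int_T^{T+1}u(c_i)\,dt=o(e^{\rho T}).$$
By Step 5, $e^{-\rho T}V(X(T))\to0$. Hence $J\le V(x)$.

In the equality case, $V$ is bounded above along the trajectory. Letting $T\to\infty$ gives $J\ge V(x)$. ∎

*Proof of Theorem 2, part 2.* If $x_i=0$, then $\tau(Ax)_i\ge\tau m\min_{j\ne i}b_{ji}$. Under (N2) this exceeds $K_0m$ for large $\tau$, so $\psi\in\mathbb A$ by (14). If agent $i$ plays $c_i$ against $\psi_{-i}$, then (6) gives
$$\frac d{dt}V_i(X)-\rho_iV_i+u_i(c_i)=u_i(c_i)-u_i(\psi_i)-u_i'(\psi_i)(c_i-\psi_i)\le0, \tag{16}$$
with equality when $c_i=\psi_i(X)$. Lemma 5 concludes the proof. ∎

*Proof of Theorem 2, part 3.* Each $\tilde\psi_j$ is Lipschitz and vanishes when $x_j=0$, so $\tilde\psi\in\mathbb A$. Let agent $i$ play $c_i$ against $\tilde\psi_{-i}$ from $x=m_0y_0$. While $m>0$, put
$$Y=X/m,\qquad\bar c=c_i/m,\qquad z=|Y-e^{\tau tA}y_0| .$$
The function $z$ is bounded and $z(0)=0$. Since $Y'=\tau AY+R_0-\sum_j(c_j/m)(e_j-Y)$, we have almost everywhere
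$$z'\le-\omega\tau z+K_1(1+\bar c). \tag{17}$$

The right side of the identity in (16) now has the extra term $\sum_{j\ne i}\partial_jV_i\,(\psi_j-\tilde\psi_j)$. Its original part is at most
$$-(1-2^{-\sigma_i})\,u_i'(\psi_i)\,(c_i-2\psi_i)_+ .$$
By (14), there is therefore $K_2$ such that
$$\frac d{dt}V_i(X)-\rho_iV_i+u_i(c_i)\le m^{1-\sigma_i}\Big(K_2\mathbf 1_{\{\text{a cap binds}\}}-\frac{(\bar c-2K_0)_+}{K_2}\Big). \tag{18}$$

We also have $|(m^{1-\sigma_i})'|\le K(1+\bar c)m^{1-\sigma_i}$. Together with (17), this gives $K_3\ge K_1$ such that, for every $L\ge0$,
$$\big(m^{1-\sigma_i}(z-L/\tau)_+\big)'\le m^{1-\sigma_i}\mathbf 1_{\{\tau z>L\}}\big(K_3(1+\bar c)-\omega\tau z\big).$$
Choose
$$L=\frac{K_3(1+2K_0)}{\omega},\qquad\Psi=\frac{m^{1-\sigma_i}(z-L/\tau)_+}{K_2K_3}.$$
Then
$$\Psi'\le m^{1-\sigma_i}\Big(\frac{(\bar c-2K_0)_+}{K_2}-\frac{\omega(\tau z-L)_+}{K_2K_3}\Big). \tag{19}$$

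The diagonal entries of $e^{tA}$ are positive, continuous in $t$, and converge to the positive entries of $\zeta$. So they are bounded below by some $1/K_4$. For $x\in S_\tau$ and $j\in F$, it follows that
$$(e^{\tau tA}y_0)_j\ge\frac K{K_4\tau}\qquad\text{for all }t\ge0,$$
where $K$ is the constant in (5). If the cap of agent $j$ binds, then $Y_j<K_0/\tau$, and so $\tau z\ge K/K_4-K_0$. We fix $K$ so large that this lower bound is at least $L+K_2^2K_3/\omega$.

With this choice, the right sides of (18) and (19) have a nonpositive sum. Since $\Psi\ge0$, the function
$$e^{-\rho_it}\big(V_i(X)+\Psi\big)+\int_0^te^{-\rho_it'}u_i(c_i)\,dt'$$
is nonincreasing. As $\Psi(0)=0$, inequality (15) holds. Lemma 5 gives $J_i\le V_i(x)$.

If nobody deviates, then $\bar c\le K_0$, and (17) gives $\tau z\le L$. So no cap binds, (15) is an equality, and $J_i=V_i(x)$. ∎

*Proof of Theorem 1, part 2.* The feedback $\psi^*$ satisfies (14). Under (N2) it is admissible from every $x\in S$, as in part 2 above. From $x\in S_\tau$ it is admissible on any network, because by the last paragraph its capped version never reaches a cap.

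For any admissible control, (4) gives (16) summed over $i\in F$. Lemma 5 shows that $\psi^*$ is optimal, with value $V(x)$. The slack in (15) is the discounted integral of the concavity gaps in (16), and it is nondecreasing in $T$. So an optimal control must have zero slack. By strict concavity it equals $\psi^*(X)$ almost everywhere before extinction. The closed-loop equation has a unique solution, which never vanishes, so the optimal control is unique. ∎

### A.5. Other proofs

*Proof of Proposition 1.* Take $V_i=W_i(m)$. Its gradient is parallel to $\mathbf e$, so the migration term in (6) vanishes. Since $W_i'=u_i'(\hat c_i)$, the definition of $W_i$ shows that (6) holds for every $\tau$. The bounds of Step 5 hold with $w=0$.

The profile is Lipschitz. It belongs to $\mathbb A$ exactly when $\hat c_i(m)\le\tau\sum_{j\ne i}b_{ji}x_j$ for all $x$ with $x_i=0$. This is the stated inequality. When it holds, (16) and Lemma 5 show that the profile is an MPE. ∎

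*Proof of Proposition 2.* Choose $i\in F$ and $j\ne i$ with $b_{ji}=0$, and let $x^0\in S$ be a multiple of $e_j$. Since $\chi\in\mathbb A$, we have $\chi_i(x^0)=0$.

Along every trajectory of $\chi$, (17) gives $\tau z\le L$. This has two consequences. First, from any point of $S_\tau$ the profile $\chi$ generates the same path as $\psi$, and so pays $V_i$. Second, since $e^{\tau tA}e_j\to\zeta$, for large $\tau$ the trajectory from $x^0$ lies in the relative interior of $S_\tau$ at some time $T$. The same is then true from all initial stocks near $x^0$.

Given $\eta>0$, choose $x>0$ near $x^0$ and $t_1\in(0,T)$ such that $\chi_i(X(t))\le\eta$ on $[0,t_1]$. By Lipschitz continuity and the boundary conditions, each coordinate satisfies $X_k'\ge-KX_k$, where $K$ may now depend on $\tau$ and $\chi$. So $X>0$ on $[0,T]$, and small perturbations of agent $i$'s control on $[0,T]$ are admissible.

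If agent $i$'s payoff is $-\infty$, adding a small constant to $c_i$ on $[0,T]$ and then returning to $\chi_i$ makes it finite. Otherwise, let the agent add a small $\lambda\in(0,\eta)$ on $[0,t_1]$, follow the original extraction path on $[t_1,T]$, and then return to $\chi_i$. The gain before $T$ is at least
$$e^{-\rho_iT}u_i'(2\eta)\,\lambda t_1 .$$
By Gronwall's inequality, $X(T)$ moves by at most $K\lambda t_1$. The continuation payoff $V_i$ therefore falls by at most $K\lambda t_1$, with $K$ independent of $\eta$. Since $u_i'(2\eta)\to\infty$ as $\eta\to0$, the deviation is profitable for small $\eta$. ∎
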